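# Wide smooth networks have strict bad minima: a tight analysis of the transition width

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how wide a network with a smooth activation must be before its empirical risk on $N$ samples stops having suboptimal strict local minima. Li, Ding and Sun proved that width $N$ suffices, and left the transition width between $1$ and $N$. We determine it for a class of activations that includes tanh, sigmoid, softplus, SiLU and GELU. With one hidden layer, such minima persist up to width $N-O(\log N)$. Our main theorem shows that the transition stays at $\Theta(N)$ at every fixed depth, although deep networks already memorize at width $O(\sqrt N)$. For $L\ge2$ hidden layers of width $m$ and input dimension $d\ge4$, we show that $O(L^2(m+d))$ samples can create a local minimum whose Hessian is positive definite in all the parameters. Its risk is almost that of the zero predictor, while the global minimum is zero. This holds on an open set of datasets, and the dependence on $m+d$ is optimal.

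## 1 Introduction

Over-parameterization is a common explanation for the trainability of neural networks. It has two quantitative meanings. A network with two hidden layers can *memorize* $N$ generic samples once its width is of order $\sqrt N$ [5, 8]. Guarantees that the *landscape* is benign for all data require a layer of width about $N$ [7, 10, 16], which gives order $N^2$ parameters when the layers have equal widths.

Is the larger width necessary, or does depth improve the landscape as it improves memorization? We study this question through the following notion.

**Definition 1.1.** A local minimum is **nondegenerate** if the Hessian there is positive definite. For $\eta\in(0,1)$, a dataset is **$\eta$-trapping** for an architecture if

- some parameter attains zero empirical risk, and
- some nondegenerate local minimum has risk greater than $1-\eta$ times that of the zero predictor.

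Nondegeneracy matters because flat suboptimal minima can exist at any width [4], and it may be possible to leave them at constant risk. A nondegenerate minimum is surrounded by a barrier. It is a special case of a *basin*, that is, a compact set that is a strict local minimum.

Li, Ding and Sun [7, Theorem 2] proved that there are no suboptimal basins when the last hidden layer has $N$ nodes. They call the smallest width that eliminates these basins, for any depth and generic inputs, the *transition width* $m^*$. For a fixed smooth activation such as softplus, their Table 1 records only $1<m^*\le N$.

### 1.1 Summary of our contributions

Throughout, $L$ is the number of hidden layers, $m$ their common width, and $d$ the input dimension.

**1. Strict bad minima in deep networks (Section 3).**

- Theorem 3.2 gives an open set of trapping datasets whenever $CL^2(m+d)\le N\le m^2/4$.
- Proposition 3.3 shows that $N>\max(m,d)$ is necessary. Our sample size is therefore tight at every fixed depth.
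- Corollary 3.4 shows that in the same range the global minima can be disconnected, even modulo permutations.

**2. The transition width (Section 4).**

- Theorem 4.1 gives $m^*=(1-o(1))N$ in every fixed input dimension $d\ge2$, and $m^*\ge N-O(\log N)$ in dimension $\lceil\log_2N\rceil$.

### 1.2 Related work

**Benign landscapes.** A layer of width about $N$ rules out spurious valleys in shallow networks [16] and in certain deep ones [10]. Under further conditions, width $N+1$ makes sublevel sets connected [11]. Results below this width cover particular solutions [12], particular initializations [1], or most ReLU activation regions [6].

**Bad local minima.** Safran and Shamir [14] exhibit bad minima of shallow ReLU networks. Sharifnassab et al. [15] obtain minima from which such networks have no descent path, using $m+2d-2$ samples. For smooth activations, the bad minima of wide networks in [4, 13] are not strict.

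The closest work is [7]. It constructs basins in one-hidden-layer networks of any width below $N$, but with an activation chosen for the purpose. For a prescribed smooth activation, it treats a single hidden node. We know of no earlier construction of nondegenerate bad minima in deep smooth networks with far more parameters than samples.

**Remarks on techniques.** As in [4, 7], we fix a parameter and then choose its residuals. The certificate we use is the analogue of prestress stability in rigidity theory [2]. Memorization with $O(\sqrt N)$ smooth nodes is due to Huang [5] and Madden [8]. Our short proof of the version we need follows the Jacobian argument of Madden and Thrampoulidis [9].

## 2 Problem setting and notation

Let $[n]=\{1,\dots,n\}$, and let $e_i$ be the standard basis vectors. On input $x\in\mathbb R^d$, the network computes
$$a^0=x,\qquad z^l=W^la^{l-1}+b^l,\qquad a^l=\sigma(z^l)\in\mathbb R^m\quad(l\in[L]),\qquad f_\theta(x)=v\cdot a^L+c.$$
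The vector $\theta$ collects all weights and biases. For a dataset $(x_i,y_i)_{i=1}^N\in(\mathbb R^d\times\mathbb R)^N$, put
$$\mathcal R(\theta)=\tfrac12\sum_i(f_\theta(x_i)-y_i)^2,\qquad \mathcal R_0=\tfrac12\sum_iy_i^2 .$$
Gradients are taken in $\theta$. Given a base point $\theta^*$ and a direction $\xi$, we write $\delta F=\xi\cdot\nabla F(\theta^*)$ for the first-order change of a quantity $F$.

## 3 Strict bad minima in deep networks

We make the following assumption on the activation.

**Assumption 3.1.** The function $\sigma$ is real analytic on $\mathbb R$, and:

- **(A1)** As $t\to-\infty$, $\sigma(t)$ has a finite limit $\sigma_-$, and $t\sigma'(t)$ and $t^2\sigma''(t)$ tend to $0$.
- **(A2)** If $q_2\sigma''+q_1\sigma'+\kappa\sigma+q_0\equiv0$ for polynomials $q_0,q_1,q_2$ and a constant $\kappa$, then $q_0,q_1,q_2,\kappa$ are all zero.

Appendix E verifies this for tanh, sigmoid, softplus, SiLU and GELU.

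### 3.1 Main results

**Theorem 3.2.** There is an absolute constant $C$ with the following property. Let $\sigma$ satisfy Assumption 3.1, and let $L\ge2$, $d\ge4$ and $\eta\in(0,1)$. If
$$CL^2(m+d)\le N\le m^2/4,$$
then there is a nonempty open set of $\eta$-trapping datasets of size $N$.

The upper bound on $N$ is used only to ensure memorization. The lower bound is tight in $m$ and $d$, for an elementary reason.

**Proposition 3.3.** If $N\le\max(m,d)$, then $\mathcal R$ has no strict local minimum.

Indeed, either the output node or a first-layer node then has more than $N$ parameters. These can be moved along a line without changing that node's value on any sample.

**Proof ideas.** The Hessian of $\mathcal R$ is the sum of a Gauss–Newton term of rank at most $N$ and a residual term. The residual term must supply curvature in about $(L-1)m^2$ directions, while the residuals satisfy just as many stationarity equations.

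We achieve both along curves of inputs on which almost all last-layer nodes have the same value. On such a curve, the first and second derivatives of the network span a function space of dimension $O(L^2)$, regardless of $m$. If the last layer is steep, suitable residuals cancel every term except those containing its $\sigma''$. What remains is a sum of squares with one term per node. Thus $O(L^2)$ samples constrain $m-1$ nodes at once, and $O(m+d)$ curves suffice. The proof is in Appendix B.

### 3.2 Discussion

**Memorization versus landscape.** Fix $L\ge2$ and $d\ge4$. Trapping datasets exist at every width from $2\sqrt N$ to a constant multiple of $N$, and at no width $m\ge N$. In particular, a network with $\Theta(N^2)$ parameters can have a bad minimum with a positive definite Hessian.

**Implications for training.** Gradient descent with a small step size converges to a nondegenerate minimum from an open set of initializations. Such a minimum also survives small weight decay and small noise in the inputs or labels. Hence no genericity assumption on the data can remove it. We do not claim that typical data or standard initializations lead to these minima.

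### 3.3 Extension to global minima

For generic labels, the interpolating parameters of an over-parameterized smooth network form a manifold [3]. This manifold can remain disconnected at linear width.

**Corollary 3.4.** Under the hypotheses of Theorem 3.2, there is a nonempty open set of datasets for which $\{\theta:\mathcal R(\theta)=0\}$ has both a compact connected component and an unbounded one.

Permutations and sign changes of nodes preserve boundedness, so they cannot identify these two components. The proof is in Appendix D.

## 4 The transition width

With one hidden layer, we also obtain the leading constant.

**Theorem 4.1.** Let $\sigma$ be real analytic and satisfy (A2). Let $L=1$, $\eta\in(0,1)$, and
$$N\ge m+8d\lceil m^{1/d}\rceil .$$
Then $\mathcal R$ has a suboptimal nondegenerate local minimum on a nonempty open set of datasets. If also $N\le(d+1)\lfloor(m-1)/2\rfloor$, these datasets can be taken $\eta$-trapping. Both statements also hold for networks without biases.

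The last sentence covers the model of [7]. Combining Theorem 4.1 with their upper bound gives
$$N-8d\lceil N^{1/d}\rceil<m^*\le N .$$
The left side is $(1-o(1))N$ for each fixed $d\ge2$, and equals $N-16\lceil\log_2N\rceil$ for $d=\lceil\log_2N\rceil$.

The proof, in Appendix C, uses a few samples on each coordinate axis to create a grid of stable positions for the hidden nodes.

## 5 Conclusion and future work

For the standard smooth activations, width linear in $N$ is necessary and sufficient to eliminate strict bad minima at every fixed depth. With one hidden layer, the known sufficient width $N$ is asymptotically exact. Our results leave open 1) whether the factor $L^2$ can be removed, 2) the exact lower-order term of $m^*$, and 3) how likely trapping datasets are under natural distributions.

## References

[1] S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. *NeurIPS*, 2022.

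[2] R. Connelly, W. Whiteley. Second-order rigidity and prestress stability for tensegrity frameworks. *SIAM J. Discrete Math.*, 1996.

[3] Y. Cooper. Global minima of overparameterized neural networks. *SIAM J. Math. Data Sci.*, 2021.

[4] T. Ding, D. Li, R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413.

[5] G.-B. Huang. Learning capability and storage capacity of two-hidden-layer feedforward networks. *IEEE Trans. Neural Networks*, 2003.

[6] K. Karhadkar, M. Murray, H. Tseran, G. Montúfar. Mildly overparameterized ReLU networks have a favorable loss landscape. arXiv:2305.19510.

[7] D. Li, T. Ding, R. Sun. On the benefit of width for neural networks: Disappearance of basins. arXiv:1812.11039.

[8] L. Madden. Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons. Preprint, 2024.

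[9] L. Madden, C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. *SIAM J. Math. Data Sci.*, 2024.

[10] Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.

[11] Q. Nguyen. A note on connectivity of sublevel sets in deep learning. arXiv:2101.08576.

[12] Q. Nguyen, P. Bréchet, M. Mondelli. When are solutions connected in deep networks? *NeurIPS*, 2021.

[13] H. Petzka, C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. *JMLR*, 2021.

[14] I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.

[15] A. Sharifnassab, S. Salehkaleybar, S. J. Golestani. Bounds on over-parameterization for guaranteed existence of descent paths in shallow ReLU networks. *ICLR*, 2020.

[16] L. Venturi, A. S. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.

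## A Auxiliary lemmas

This appendix uses only analyticity and (A2). When $L\ge2$, we assume that $\sigma(0)=0\ne\sigma'(0)$. This loses no generality: replacing $\sigma$ by $\sigma(\cdot+t_0)-\sigma(t_0)$ preserves Assumption 3.1 and amounts to an invertible affine change of $\theta$.

**Lemma A.1.** Let $a$ be an analytic function on $\mathbb R$ with a simple zero, and let $\mathcal P$ be a finite-dimensional space of analytic functions on $\mathbb R$. For all sufficiently large $w$, the identity
$$P_2\,\sigma''(wa)+P_1\,\sigma'(wa)+\kappa\,\sigma(wa)+P_0\equiv0,\qquad P_i\in\mathcal P,\ \kappa\in\mathbb R,\tag{1}$$
forces $P_0=P_1=P_2=0$ and $\kappa=0$.

*Proof.* Let $t_0$ be the simple zero and $K=\dim\mathcal P$. Gaussian elimination on Taylor coefficients gives a basis $\pi_i(t)=(t-t_0)^{n_i}+\cdots$ of $\mathcal P$ with distinct orders $n_i$.

Substitute $t=t_0+\tau/(wa'(t_0))$. As $w\to\infty$,
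$$wa(t)\to\tau,\qquad (wa'(t_0))^{n_i}\pi_i(t)\to\tau^{n_i}.$$
After rescaling, the $3K+1$ functions in (1) therefore converge pointwise to
$$\tau^{n_i}\sigma''(\tau),\qquad\tau^{n_i}\sigma'(\tau),\qquad\sigma(\tau),\qquad\tau^{n_i}.$$
These are linearly independent by (A2). Their evaluation determinant at some $3K+1$ points is thus nonzero, and it stays nonzero for large finite $w$. ∎

The next two lemmas apply to any family $f_\theta:\mathcal X\to\mathbb R$ that is $C^2$ in $\theta$. A **stress** at $\theta^*$ is a finite list of points $x_i\in\mathcal X$ and weights $r_i\in\mathbb R$ such that
$$\sum_ir_i\nabla f_{\theta^*}(x_i)=0,\qquad Q:=\sum_ir_i\nabla^2f_{\theta^*}(x_i)\succeq0 .$$
Concatenating stresses gives a stress, and their matrices $Q$ add.

**Lemma A.2.** Suppose a stress at $\theta^*$ has $N_0$ points and $Q\neq0$. Suppose also that
$$\xi\in\ker Q\ \text{ and }\ \delta f\equiv0\text{ on }\mathcal X\quad\Longrightarrow\quad\xi=0.\tag{2}$$
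Then for all $N\ge N_0+\dim\ker Q$ and $\eta\in(0,1)$, there is a dataset of size $N$ for which $\theta^*$ is a nondegenerate local minimum with $\mathcal R(\theta^*)>(1-\eta)\mathcal R_0$.

*Proof.* By (2), we can add $\dim\ker Q$ points such that no nonzero $\xi\in\ker Q$ has $\delta f=0$ at all of them. Add arbitrary points to reach $N$, and give every added point weight $r_i=0$. For $\lambda>0$, set $y_i=f_{\theta^*}(x_i)-\lambda r_i$. Then $\nabla\mathcal R(\theta^*)=0$, and
$$\nabla^2\mathcal R(\theta^*)=\sum_i\nabla f_{\theta^*}(x_i)\nabla f_{\theta^*}(x_i)^T+\lambda Q .$$
The two terms are positive semidefinite and their kernels intersect trivially, so the sum is positive definite. Since $r\ne0$, we have $\mathcal R(\theta^*)/\mathcal R_0\to1$ as $\lambda\to\infty$. ∎

We will also use a standard **stability** fact. After a sufficiently small $C^2$ perturbation of $\mathcal R$ near a nondegenerate local minimum, there is still such a minimum nearby, with nearly the same value. In particular, this applies to small changes of the dataset.

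The next lemma is our main source of stresses.

**Lemma A.3.** Let $f_\theta=c+\sum_jv_j\sigma(wh_j)$, where the $h_j$ depend on the input and on hidden parameters, but not on $v$, $c$ or $w$. Let $v_j=1$ at $\theta^*$. Let $\gamma:\mathbb R\to\mathcal X$ be a curve and $A$ a set of nodes such that, at $\theta^*$:

- $h_j\circ\gamma=a$ for all $j\in A$, where $a$ is analytic with a simple zero;
- $h_j\circ\gamma$ is constant for $j\notin A$.

Let $\mathcal P$ be a finite-dimensional space of analytic functions. Suppose it contains the restrictions to $\gamma$ of $1$, $\partial h_j$, $\partial\partial'h_j$ and $\partial h_j\,\partial'h_j$, for all $j$ and all partial derivatives $\partial,\partial'$ in hidden parameters at $\theta^*$.

Then for all large $w$, there is a stress with at most $3\dim\mathcal P+1$ points and
$$\xi^TQ\xi=\sum_{j\in A}\int_0^1\delta h_j(\gamma(\tau))^2\,d\tau .$$

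*Proof.* Let $V$ be the space of functions on the left side of (1). By Lemma A.1, each of them determines its $P_2$. Hence $\Lambda=w^{-2}\int_0^1P_2$ is a well-defined linear functional on $V$. Point evaluations span the dual of $V$, so $\Lambda$ is a combination of at most $\dim V$ evaluations. These give the points and weights.

Along $\gamma$, every first derivative of $f_\theta$ lies in $V$ and has $P_2=0$. The same holds for every second derivative involving $v$ or $c$. The remaining second derivatives are
$$\partial\partial'f_\theta=\sum_j\big[w^2\sigma''(wh_j)\,\partial h_j\,\partial'h_j+w\sigma'(wh_j)\,\partial\partial'h_j\big].$$
The terms with $j\notin A$ belong to $\mathcal P$. Thus $P_2=w^2\sum_{j\in A}\partial h_j\,\partial'h_j$, as required. ∎

**Lemma A.4.** Let $q=\lfloor(m-1)/2\rfloor$. Suppose that $L\ge2$ and $N\le mq$, or that $L=1$ and $N\le(d+1)q$. For an open dense set of inputs $(x_1,\dots,x_N)$:

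1. the Jacobian of $\theta\mapsto(f_\theta(x_i))_i$ has rank $N$ at some $\theta$;
2. every labeling is memorized by a network in which some $v_j$ is zero.

For $L=1$, no biases are needed.

*Proof.* Let $t$ be the first input coordinate. We first use $q$ last-layer nodes, each with output weight $1$.

For $L\ge2$, let the first $L-2$ layers compute the iterate $a=\sigma^{\circ(L-2)}(t)$. Let layer $L-1$ compute $\phi_i=\sigma(\alpha_ia)$ for $i\in[m]$, and let layer $L$ compute $\sigma(w_k\phi_1)$ for $k\in[q]$. Choose the $\alpha_i$ one at a time using Lemma A.1, with $\mathcal P$ containing all functions built so far. This makes the $\phi_i$ independent. Choosing the $w_k$ in the same way makes the $mq$ derivatives $\partial f/\partial W^L_{ki}=\sigma'(w_k\phi_1)\phi_i$ independent.

For $L=1$, use nodes $\sigma(w_kt)$, chosen so that all of $\sigma(w_kt)$, $\sigma'(w_kt)$ and $t\sigma'(w_kt)$ are independent. The $(d+1)q$ derivatives in the incoming and outgoing weights are then independent functions on $\mathbb R^d$.

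In both cases, some $N\times N$ minor of these derivatives is a nonzero analytic function of the inputs. It is nonzero on an open dense set, which proves the first claim. On this set, varying the parameters of the $q$ nodes makes the output vector fill a ball. Another $q$ nodes subtract the center of the ball, and rescaling $v$ then gives every labeling. At least one node is unused. ∎

## B Proof of Theorem 3.2

Put $n=m-1$ and $D=L-1$, and index the nodes of each layer by $0,\dots,n$. For $C\ge1$, the hypothesis gives $m\ge4$. Hence $n\ge3$ and $N\le m^2/4\le m\lfloor(m-1)/2\rfloor$.

### B.1 Proof sketch

We place the inputs in $m$ distant clusters, which we call sheets, and pass to the limit of infinite separation. The first $D$ layers form $m$ parallel chains. On sheet $k\ge1$, only chains $0$ and $k$ respond to the input. Chain $0$ feeds every node of the last layer, which provides the curves needed in Lemma A.3.

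The resulting stress controls all but $O(mL+d)$ directions. We then verify (2), apply Lemma A.2, and return to finite separation.

### B.2 Input to layer 1: separate the sheets

Fix distinct unit vectors $u_1,\dots,u_n\in\mathbb R^2$, and let $u_k^\perp$ be $u_k$ rotated by a right angle. Put $\nu_0=0$ and $\nu_k=(u_k,1)\in\mathbb R^3$, padded with zeros when viewed in $\mathbb R^d$. Since $n\ge3$, the $\nu_k$ span $\mathbb R^3$. In this appendix, subscripts on $x$ denote coordinates. Define
$$T_0x=(x_4,\dots,x_d),\qquad T_jx=(u_j\cdot x_{1:2}-x_3,\ u_j^\perp\cdot x_{1:2},\ x_4,\dots,x_d)\quad(j\in[n]).$$
For $M>0$, parametrize the first layer by
$$z^1_0=\omega_0\cdot T_0x+\mu_0\cdot x_{1:3}/M+b_0,\qquad z^1_j=\omega_j\cdot T_jx+\mu_jx_3/M+b_j .$$
This is an invertible linear change of its parameters. We work near $\omega_j=w_1e_1$, $\mu_j=0$, $b_j=0$ for $0\le j\le n$, where $w_1>0$ is chosen below.

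Evaluate the network at $M\nu_k+x$. We have $T_j\nu_k=0$ if $j=0$ or $k\in\{0,j\}$. Otherwise, the first coordinate of $T_j\nu_k$ is $u_j\cdot u_k-1<0$. As $M\to\infty$, the first layer therefore converges to
$$a^1_0=\sigma(\omega_0\cdot T_0x+\mu_0\cdot\nu_k+b_0),\qquad
a^1_j=\begin{cases}\sigma(\omega_j\cdot T_jx+b_j)&k=0,\\ \sigma(\omega_j\cdot T_jx+\mu_j+b_j)&k=j,\\ \sigma_-&\text{otherwise.}\end{cases}\tag{3}$$

For fixed $(k,x)$, the convergence is in $C^2$ on a small neighborhood of the stated parameters. Only the last case needs comment. There $z^1_j\le-\epsilon M$ for some $\epsilon>0$ and all large $M$. Also, $z^1_j$ is linear in the parameters, with coefficients $O(M)$. So (A1) gives the claim.

The **limit model** is the network with first layer (3), defined on $\mathcal X=\{0,\dots,n\}\times\mathbb R^d$. Sheet $k$ is $\{k\}\times\mathbb R^d$. We work with this model until Section B.6.

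### B.3 Layers 1 to $L-1$: parallel chains

At $\theta^*$, take the first layer as above, and take $W^l=w_lI$ and $b^l=0$ for $2\le l\le D$. Define
$$g_0(t)=t,\quad g_l=\sigma(w_lg_{l-1}),\qquad \bar g_1=\sigma_-,\quad\bar g_l=\sigma(w_l\bar g_{l-1}).$$
A responding chain has activations $g_l$, and a resting chain has the constant activations $\bar g_l$. Each $g_l$ has a simple zero at $0$. The sensitivity of a responding chain's output to its $l$-th pre-activation is
$$p_l=\sigma'(w_lg_{l-1})\prod_{i=l+1}^Dw_i\sigma'(w_ig_{i-1}).$$

**Lemma B.1.** We can choose $w_1,\dots,w_D>0$ so that $\sigma'(w_l\bar g_{l-1})\ne0$ for $2\le l\le D$, and the family
$$\mathcal B=\{1,g_0,\dots,g_D\}\cup\{p_l,\ p_lg_{l-1}:l\in[D]\}$$
is linearly independent.

*Proof.* We use induction on $D$, starting from $\{1,t\}$. Adding layer $D$ multiplies each old $p_l$ by $w_D\sigma'(w_Dg_{D-1})$. A relation in the new family therefore has the form
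$$P_1\sigma'(w_Dg_{D-1})+\kappa\sigma(w_Dg_{D-1})+P_0\equiv0 .$$
Here $P_0$ is a combination of $1,g_0,\dots,g_{D-1}$, and $P_1$ is a combination of $1$, $g_{D-1}$ and the old $p_l$ and $p_lg_{l-1}$. For large $w_D$, Lemma A.1 and the induction hypothesis force all coefficients to vanish.

The zeros of $\sigma'$ are isolated and exclude $0$. So for $D\ge2$ we can also ensure $\sigma'(w_D\bar g_{D-1})\neq0$. ∎

Write $g=g_D$ and $\bar g=\bar g_D$. We have $g(t)\to\bar g$ as $t\to-\infty$, and $g$ has a simple zero at $0$. We can therefore fix a very negative $t_0$ and a small $s_0$ such that
$$g(s_0)-g(t_0)+\bar g=0,\qquad g'(t_0)\ne0,\qquad g'(s_0)\ne0.\tag{4}$$

### B.4 Layer $L$: a sum of squares

Parametrize $z^L=wh$, where $h=Ua^D+\beta$ and $w>0$ is a constant. At $\theta^*$, take $v_j=1$, $c=0$, and
$$h_0=a^D_0,\qquad h_j=a^D_0-a^D_j+\bar g\quad(j\in[n]).$$
On sheet $k\ge1$, write $t=(T_kx)_1$ and $s=x_4$. Then
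$$h_j=g(s)\quad(j\ne k),\qquad h_k=g(s)-g(t)+\bar g .\tag{5}$$

We apply Lemma A.3 to two families of curves.

- For $k\in[n]$, let $\gamma_k(\tau)=(k,\,-\tau e_3+\tau e_4)$. Here $t=s=\tau$. So $h_k$ is constant, and all other nodes have $h_j=g(\tau)$.
- For $e\in\{0,e_5,\dots,e_d\}$, let $\gamma^e(\tau)=(0,\,-\tau e_3+s_0e_4+e)$. Here $h_0$ is constant. All other nodes have $h_j=g(s_0)-g(\tau)+\bar g$, which has a simple zero by (4).

On each curve, we can take $\dim\mathcal P=O(L^2)$. To see this, note that each first-layer node depends on only $O(1)$ of its parameters along the curve. Permuting the chains in $[n]\setminus\{k\}$, where $k$ is the curve's sheet, fixes $\theta^*$ and permutes the $h_j$ along the curve. Hence each function required in $\mathcal P$ depends only on the orbit of the triple $(j,\partial,\partial')$. Such a triple involves two layer indices and at most five node indices, so there are $O(L^2)$ orbits.

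For large $w$, concatenation gives a stress with $O(L^2(m+d))$ points. By analyticity, every $\xi\in\ker Q$ satisfies
$$\delta h_j\circ\gamma_k\equiv0\quad(j\ne k),\qquad\delta h_j\circ\gamma^e\equiv0\quad(j\in[n]).\tag{6}$$

Write $E^l=\delta W^l$ for $2\le l\le D$, and $E^L=\delta U$. Call the entries $E^l_{jk}$ with distinct $j,k\in[n]$ the *cross weights* of $\xi$.

**Lemma B.2.** Let $\xi\in\ker Q$. Suppose that $\delta a^D_0=0$ on all sheets $k\ge1$, and that $E^l_{j0}=0$ for all $j\in[n]$ and $2\le l\le L$. Then all cross weights of $\xi$ vanish.

*Proof.* Fix distinct $j,k\in[n]$. Along $\gamma_k$, all chains except $0$ and $k$ are resting. The chain rule gives
$$\delta h_j(\gamma_k(\tau))=\text{const}+\sum_{l=2}^Lc_lE^l_{jk}\,g_{l-1}(\tau),$$
where $c_L=1$ and, for $l\le D$,
$$c_l=-\sigma'(w_l\bar g_{l-1})\prod_{i=l+1}^Dw_i\sigma'(w_i\bar g_{i-1})\ne0 .$$
Now apply (6) and Lemma B.1. ∎

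Call the weights from $x_5,\dots,x_d$ into the first-layer nodes $j\in[n]$ *extra weights*. Suppose that $\xi\in\ker Q$ is supported on cross and extra weights. Its cross weights vanish by Lemma B.2. Along $\gamma^{e_i}$, the function $\delta h_j$ then equals $-p_1(\tau)$ times the change in the weight from $x_i$ to node $j$. By (6), the extra weights vanish too.

Thus $Q\ne0$, and $\dim\ker Q$ is at most the number of remaining parameters:
$$\dim\ker Q\le5n+(d+1)+4m(L-1)+(m+1)=O(mL+d).\tag{7}$$

### B.5 The remaining directions

We verify (2) for all large $w$. Let $\xi\in\ker Q$ satisfy
$$\delta f=\delta c+\sum_j\big[\delta v_j\,\sigma(wh_j)+w\sigma'(wh_j)\,\delta h_j\big]\equiv0 .\tag{8}$$

**Step 1: isolate node $k$.** On sheet $k\ge1$, the model depends on $x$ only through $T_kx=(t,t',s,x_5,\dots,x_d)$. Consider lines on which only $t$ varies and $s$ is close to $s_0$. By (4) and (5), $h_k$ has a simple zero on each such line, and the other $h_j$ are constant.

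The possible functions $\delta h_k$ form a finite-dimensional space of analytic functions that does not depend on $w$. The lines cover an open set. Hence finitely many of them suffice to detect every nonzero member of this space. Apply Lemma A.1 to (8) on these finitely many lines. For large $w$, we obtain
$$\delta v_k=0,\qquad\delta h_k\equiv0\text{ on sheet }k\qquad(k\in[n]).$$

**Step 2: expand $\delta h_k$.** On sheet $k$, define the effective biases
$$B^l_j=\delta b^l_j+\bar g_{l-1}\sum_{i\in[n]\setminus\{k\}}E^l_{ji}\qquad(2\le l\le L),$$
reading $\delta\beta$ for $\delta b^L$. Then
$$\begin{aligned}
\delta h_k&=\delta a^D_0-\delta a^D_k+E^L_{kk}g(t)+E^L_{k0}g(s)+B^L_k,\\
\delta a^D_k&=p_1(t)(\delta\omega_k\cdot T_kx+\delta\mu_k+\delta b_k)+\sum_{l=2}^Dp_l(t)\big(E^l_{kk}g_{l-1}(t)+E^l_{k0}g_{l-1}(s)+B^l_k\big),\\
\delta a^D_0&=p_1(s)(\delta\omega_0\cdot T_0x+\delta\mu_0\cdot\nu_k+\delta b_0)+\sum_{l=2}^Dp_l(s)\big(E^l_{00}g_{l-1}(s)+E^l_{0k}g_{l-1}(t)+B^l_0\big).
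\end{aligned}$$
This expresses $\delta h_k$ as a combination of distinct products $\phi(t)\psi(s)\chi$, with $\phi,\psi\in\mathcal B$ and $\chi\in\{1,t',x_5,\dots,x_d\}$. These products are independent by Lemma B.1. Hence, for every $k\in[n]$,
$$\delta\omega_k=0,\qquad\delta\omega_0=0,\qquad\delta\mu_k+\delta b_k=0,\qquad\delta\mu_0\cdot\nu_k+\delta b_0=0,\tag{9}$$
$$E^l_{kk}=E^l_{k0}=B^l_k=0\quad(2\le l\le L),\qquad E^l_{00}=E^l_{0k}=B^l_0=0\quad(2\le l\le D).$$
In particular, $\delta a^D_0=0$ on all sheets $k\ge1$. By Lemma B.2, the cross weights vanish. Each of the vanishing effective biases then reduces to the corresponding $\delta b^l_j$, which is therefore zero.

**Step 3: node $0$ of the last layer.** On sheet $k\ge1$, equation (8) now reads
$$\delta c+\delta v_0\,\sigma(wg(s))+w\sigma'(wg(s))\big(E^L_{00}g(s)+E^L_{0k}g(t)+B^L_0\big)\equiv0 .$$
Apply Lemma A.1 in the variable $s$, with $\mathcal P=\operatorname{span}\{1,g\}$. We get $\delta c=\delta v_0=0$, and the bracket vanishes for all $s$ and $t$. Thus $E^L_{00}=E^L_{0k}=0$ for every $k$, and then $\delta\beta_0=0$.

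**Step 4: sheet $0$.** Only the $\delta b_j$ and $\delta\mu_j$ of the first layer remain. On the curve $\gamma^e$ with $e=0$, condition (6) gives
$$p_1(s_0)\,\delta b_0-p_1(\tau)\,\delta b_j\equiv0\qquad(j\in[n]).$$
The functions $1$ and $p_1$ are independent, and $p_1(s_0)=g'(s_0)/w_1\ne0$. So all $\delta b_j$ vanish, including $\delta b_0$. Since the $\nu_k$ span $\mathbb R^3$, equation (9) shows that all $\delta\mu_j$ vanish as well. Hence $\xi=0$, which proves (2).

### B.6 Return to the original network

We have imposed finitely many lower bounds on $w$, so we fix a value that satisfies all of them. By (7), for a suitable absolute constant $C$, Lemma A.2 applies to the limit model whenever $N\ge CL^2(m+d)$. It gives a dataset with a nondegenerate local minimum of risk greater than $(1-\eta)\mathcal R_0$.

Replace each input $(k,x)$ by $M\nu_k+x$, keeping its label. By Section B.2, the risk of the original network converges in $C^2$ near $\theta^*$ to the risk of the limit model. By stability, the same conclusion holds for the original network at some finite $M$. It then holds on an open neighborhood of that dataset.

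Finally, restrict the inputs to the open dense set of Lemma A.4. The remaining datasets form a nonempty open set, and all of them are $\eta$-trapping. ∎

## C Proof of Theorem 4.1

Let $K=\lceil m^{1/d}\rceil$. By repeated use of Lemma A.1 with $a(t)=t$, choose $0<w_1<\dots<w_K$ so that the $6K+1$ functions
$$1,\quad\sigma(w_kt),\quad\sigma'(w_kt),\quad t\sigma'(w_kt),\quad\sigma''(w_kt),\quad t\sigma''(w_kt),\quad t^2\sigma''(w_kt)$$
are independent. Some combination $\Lambda$ of $6K+1$ point evaluations equals $1$ on every $\sigma''(w_kt)$ and $t^2\sigma''(w_kt)$, and $0$ on the other functions listed.

At $\theta^*$, take distinct weight vectors $W_1,\dots,W_m\in\{w_1,\dots,w_K\}^d$, zero biases and $v_j=1$. Place a copy of $\Lambda$ on each coordinate axis. On axis $i$, node $j$ computes $\sigma(W_{ji}t+b_j)$. We therefore obtain a stress with $d(6K+1)$ points and
$$\xi^TQ\xi=\sum_{j=1}^m\sum_{i=1}^d\big((\delta W_{ji})^2+(\delta b_j)^2\big).$$
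The kernel of $Q$ consists of the $m+1$ output-layer directions.

To verify (2), suppose $\delta c+\sum_j\delta v_j\sigma(W_j\cdot x)\equiv0$. Restrict to $x=tu$, where $u$ is chosen so that the numbers $\alpha_j=W_j\cdot u$ are positive and distinct. By (A2), $\sigma$ is not a polynomial. Comparing Taylor coefficients gives $\sum_j\delta v_j\alpha_j^k=0$ for infinitely many $k$. The largest $\alpha_j$ with $\delta v_j\neq0$ would dominate this sum. Hence $\delta v=0$, and then $\delta c=0$.

Since $d(6K+1)+m+1\le m+8dK$, Lemma A.2 applies.

It remains to check suboptimality. Write $F(\theta)=(f_\theta(x_i))_i$. Since $Q\ne0$, the function $r\cdot F$ is not identically zero. After rescaling the output layer, we find $\theta'$ with $\|r+F(\theta')\|<\|r\|$. For the labels $y=F(\theta^*)-\lambda r$, the network with output $\lambda F(\theta')$ has risk
$$\tfrac12\lambda^2\|r+F(\theta')\|^2+O(\lambda).$$
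For large $\lambda$, this is less than $\mathcal R(\theta^*)=\frac12\lambda^2\|r\|^2$.

Stability now gives the first claim, and Lemma A.4 gives the second. All biases vanish at $\theta^*$, and $Q$ is nonzero on the weights. So the same argument applies to networks without biases. ∎

## D Proof of Corollary 3.4

Take a dataset from Section B.6, with inputs $X$ and nondegenerate local minimum $\theta^\circ$. Let $F(\theta,X)$ be the vector of network outputs. Choose a closed ball $B$ around $\theta^\circ$ on whose boundary the risk exceeds $\mathcal R(\theta^\circ)$. Then $F(\theta,X)\ne F(\theta^\circ,X)$ for all $\theta\in\partial B$. By compactness, there is a neighborhood $\mathcal U$ of the dataset $(X,F(\theta^\circ,X))$ in which no dataset has an interpolant on $\partial B$.

By Lemma A.4 and analyticity, the Jacobian of $F(\cdot,X)$ has rank $N$ on a dense set. Choose $\theta'$ in this set and in the interior of $B$, close enough to $\theta^\circ$ that $(X,F(\theta',X))\in\mathcal U$.

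By the implicit function theorem, every dataset near $(X,F(\theta',X))$ has an interpolant inside $B$. The connected component of that interpolant cannot meet $\partial B$, so it is compact.

Lemma A.4 also gives each such dataset an interpolant with some $v_j=0$. The incoming weights of node $j$ can then be changed freely, so the component of this second interpolant is unbounded. ∎

## E Verification of Assumption 3.1

Analyticity and (A1) are immediate for all five activations. We check (A2).

**Sigmoid, tanh and SiLU.** Each extends to a meromorphic function with infinitely many simple poles. At such a pole, $\sigma''$ has order three and $\sigma'$ has order two. So $q_2$ vanishes at every pole, and hence $q_2=0$. The same argument gives $q_1=0$, then $\kappa=0$, and finally $q_0=0$.

**Softplus.** Here $\sigma'=S$ is the sigmoid. Differentiating the relation gives
$$q_2S''+(q_2'+q_1)S'+(q_1'+\kappa)S+q_0'=0.$$
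The pole argument yields $q_2=0$, $q_1=0$ and $\kappa=0$ in turn. The original relation then gives $q_0=0$.

**GELU.** Here $\sigma(t)=t\Phi(t)$, where $\Phi$ is the standard Gaussian distribution function, with density $\varphi$. The relation becomes
$$(q_1+\kappa t)\Phi+\big((2-t^2)q_2+tq_1\big)\varphi+q_0=0 .$$
Letting $t\to-\infty$ gives $q_0=0$, and letting $t\to+\infty$ gives $q_1=-\kappa t$. Thus $(2-t^2)q_2=\kappa t^2$. Setting $t=\sqrt2$ gives $\kappa=0$, so $q_1=q_2=0$. ∎
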